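# The worst-case rate of linear programming-based conjugate directions on convex quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sequential Cutting Plane (SCP) algorithm of Still and Westerlund obtains search directions from linear programs that contain a box trust region and conjugacy constraints. In this paper its dimension-free worst-case rate is determined for strictly convex quadratic problems without active constraints, assuming exact arithmetic and exact line searches. Let $L$ be the smoothness constant and $R$ the initial distance to the solution, both in the maximum norm, and let the initial trust region be a cube of radius at least $R/2$. The worst-case objective error after $k$ linear programs is then of exact order $LR^2k^{-1/3}$. The lower bound is attained in dimension $O(k)$, on an open set of starting points, with all linear programs uniquely solvable. Without the conjugacy constraints the error is at most $LR^2k^{-11/31}$, so these constraints make the worst-case exponent strictly worse. A separable example is also given on which they raise the number of linear programs from $O(\log N)$ to more than $N$.

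*Keywords:* Sequential linear programming; Conjugate directions; Worst-case complexity; Greedy algorithms

## 1. Introduction

The conjugate gradient method [4] takes the steepest direction, in the Euclidean norm, among those conjugate to the earlier directions. If the Euclidean ball is replaced by a box, this direction is the solution of a linear programming (LP) problem. The idea goes back to Zoutendijk [14], and it is the basis of the Sequential Cutting Plane (SCP) algorithm of Still and Westerlund [12,13]. In [13, Section 4.6] the algorithm clearly outperforms the variant SCP(SLP), in which the conjugacy constraints are left out. Large-scale problems are suggested there as a possible application, but no rate of convergence is given.

Classical results on conjugate feasible directions give finite termination or multistep superlinear convergence [2,14]. They say little when the number of iterations is below the dimension. Rates for Zoutendijk's procedures without conjugacy are studied in [10]. Knyazev and Lashuk [6] showed that variable preconditioning can slow conjugate gradients down to the worst-case rate of steepest descent. For steepest descent in a general norm, $O(1/k)$ bounds are known in terms of the radius of the initial level set [8]. This radius can be far larger than the initial distance to the solution.

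The closest earlier work concerns matching pursuit [9], which is steepest descent on a quadratic function over a dictionary of unit vectors. There the rate is measured by the initial distance. DeVore and Temlyakov [3] bounded the squared error by $O(k^{-1/3})$. The exponent was raised to $11/31$ by Konyagin and Temlyakov [7] and to about $0.36$ by Sil'nichenko [11]. Klusowski and Siegel [5] proved that the last exponent is sharp.

In this paper it is shown that, under the assumptions of Section 1.1, the sharp exponent of the SCP algorithm on quadratics is $1/3$. Thus the estimate of [3], which no run of matching pursuit attains, becomes exact once conjugacy is imposed inside the LP problem. The lower bound holds for the ordinary box trust region. It is unaffected by the initial Hessian estimate and by the choice among optimal LP solutions, and different step lengths within an NLP iteration do not help. No earlier dimension-free lower bound for these directions is known to the author.

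The new contributions are the two constructions, Theorems 8 and 10. The upper bounds, Theorems 3 and 9, adapt the arguments of [3] and [7,11]. The adaptation covers unnormalized directions, restarts and the trust region rule of [13].

### 1.1. Overview

The problems considered are

$$\min_{x\in\mathbb R^n}\ f(x)=f^*+\tfrac12(x-x^*)^TA(x-x^*),$$

where $A$ is symmetric and positive definite. After a translation, $x^*=0$ and $f^*=0$. Write

$$\langle x,y\rangle=x^TAy,\qquad E(x)=\langle x,x\rangle=2f(x),$$

and let $\|\cdot\|$ be the maximum norm. For a starting point $x_0\ne0$, put

$$L=\max_{\|v\|\le1}\langle v,v\rangle,\qquad R=\|x_0\|.$$

Here $L$ is the Lipschitz constant of $\nabla f$ from $\ell_\infty$ to $\ell_1$, the usual smoothness constant for methods based on a box [1].

Exact arithmetic and exact line searches are assumed. The trust region is a cube of radius $\Delta$, whose initial value satisfies $\Delta_0\ge R/2$. The sufficient decrease parameter $\sigma$ of [13] is at most $1/2$.

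In [13] the constraints must define a bounded region. Since the iterates and radii below are bounded, this can be arranged by adding simple bounds so wide that they are never active. The relaxation variables and multipliers then vanish, and both the line search function and the merit function reduce to $f$.

## 2. Algorithm

The algorithm performs a sequence of NLP iterations, each consisting of one or more LP subiterations. Here the subiterations are numbered $k=1,2,\dots$ through the whole run, so that $k$ counts the LP problems solved.

### 2.1. LP subiterations

Write the search direction of [13] as $d=-\Delta v$. Subiteration $k$ finds a solution $v_k$ of

$$\gamma_k=\max\{\langle x_{k-1},v\rangle:\ \|v\|\le1,\ \ v_l^THv=0\ \text{ for } l\in I_k\}. \tag{1}$$

The set $I_k$ indexes the earlier subiterations of the current NLP iteration, and $H$ is the current Hessian estimate. The line search over $0\le\alpha\le1$ gives

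$$x_k=x_{k-1}-t_kv_k,\qquad t_k=\alpha_k\Delta=\min\{\Delta,\ \gamma_k/\langle v_k,v_k\rangle\}.$$

### 2.2. Hessian estimates

The positive definite matrix $H$ receives a BFGS update after every subiteration. The following standard property removes it from the analysis.

**Lemma 1.** *If the steps are nonzero, the equality constraints in (1) are $\langle v_l,v\rangle=0$, $l\in I_k$.*

**Proof.** Assume inductively that $Hv_l=Av_l$ for $l\in I_k$. For a step $s$ parallel to $v_k$, the update is

$$H^+=H-\frac{Hss^TH}{s^THs}+\frac{Ass^TA}{s^TAs}.$$

It satisfies $H^+s=As$. The constraints give $s^THv_l=s^TAv_l=0$, and hence $H^+v_l=Av_l$ for $l\in I_k$. □

### 2.3. NLP iterations and trust region bounds

By [13, Section 2.1.5], an NLP iteration ends after $n$ subiterations, when $d$ is close to zero, or when $\alpha_k$ is close to one. The two remaining tests concern constraint infeasibility, and they are read as applying only to infeasible iterates. For the upper bounds it is only required that an NLP iteration ends whenever $\alpha_k=1$. It may also end at any other time. Since $\sigma\le1/2$, the sufficient reduction test is always passed.

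Let $s$ be the norm of the total displacement in an NLP iteration, and let $0<\delta^{\rm dec}<\frac12<\delta^{\rm inc}<1$. The next radius $\Delta^+$ is $s/\delta^{\rm dec}$ if $s<\delta^{\rm dec}\Delta$, it is $2s$ if $s>\delta^{\rm inc}\Delta$, and it is $\Delta$ otherwise. In all cases

$$\Delta^+\ge s. \tag{2}$$

In SCP(SLP), every NLP iteration ends after its first subiteration.

## 3. Convergence rate

Theorem 3 bounds the error from above. Its proof shows that slow convergence requires the product of the error and the distance to the solution to stay nearly constant. Lemmas 4 and 5 construct a small problem with this behaviour. Lemma 6 is used to divide each of its steps into many LP subiterations, and Lemma 7 removes ties. The matching lower bound is Theorem 8.

### 3.1. Upper bound

Put $E_k=E(x_k)$ and $b_k=R+t_1+\dots+t_k$, so that $\|x_k\|\le b_k$.

**Lemma 2.** *If $x_{k-1}\neq0$, then*

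$$\gamma_k\ge\frac{E_{k-1}}{b_{k-1}},\qquad E_k\le E_{k-1}-t_k\gamma_k,\qquad t_k\ge\frac{E_{k-1}}{2Lb_{k-1}}.$$

**Proof.** The earlier steps of the current NLP iteration were unrestricted line minimizations along mutually conjugate directions. Hence $\langle x_{k-1},v_l\rangle=0$ for $l\in I_k$, and $x_{k-1}/b_{k-1}$ is feasible in (1). This proves the first inequality. The second follows from

$$E_k=E_{k-1}-2t_k\gamma_k+t_k^2\langle v_k,v_k\rangle$$

and $t_k\langle v_k,v_k\rangle\le\gamma_k$.

The numbers $q_k=E_k/(2Lb_k)$ are nonincreasing, and $t_k\ge\min\{\Delta,\gamma_k/L\}\ge\min\{\Delta,2q_{k-1}\}$. It is therefore enough to show that $\Delta\ge q_k$ whenever an NLP iteration starts at $x_k$. For $k=0$ this holds because $q_0\le R/2$.

Suppose that it holds for an NLP iteration from $x_k$ to $x'$, and let $s=\|x_k-x'\|$. If $t_{k+1}=\Delta$, the iteration has one step, and $\Delta^+\ge\Delta$ by (2). Otherwise $t_{k+1}\ge2q_k$. The first LP problem has no conjugacy constraints, so convexity gives

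$$t_{k+1}\gamma_{k+1}\le E_k-E(x')\le2\langle x_k,x_k-x'\rangle\le2\gamma_{k+1}s.$$

Thus $\Delta^+\ge s\ge q_k$. □

The rate now follows by the argument of [3].

**Theorem 3.** *Under the assumptions of Section 1.1, the SCP algorithm satisfies*

$$f(x_k)-f^*\le\tfrac12LR^2\,(1+3k/2)^{-1/3}.$$

**Proof.** Assume that $x_k\ne0$. Put $\tau_k=t_k/b_{k-1}$ and $z_k=E_k/(Lb_k^2)$. By Lemma 2,

$$E_k\le(1-\tau_k)E_{k-1},\qquad b_k=(1+\tau_k)b_{k-1},\qquad \tau_k\ge z_{k-1}/2.$$

The first two relations give $E_kb_k\le E_0R\le LR^3$. Since $(1-\tau)(1+3\tau)\le(1+\tau)^2$, they also give

$$\frac1{z_k}\ge\frac{1+3\tau_k}{z_{k-1}}\ge\frac1{z_{k-1}}+\frac32.$$

As $z_0\le1$, it follows that

$$z_k\le(1+3k/2)^{-1}. \tag{3}$$

Finally, $E_k^3=(E_kb_k)^2Lz_k\le L^3R^6z_k$. □

### 3.2. A problem on which the iterates move away from the solution

Fix $J\ge1$, and let $e_0=1$ and $r_0=2$. For $j=1,\dots,J$, put $p_j=e_{j-1}/r_{j-1}$, let $N_j$ be the largest power of two with $(N_j-1)p_j\le1$, and define

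$$\theta_j=(N_j-1)p_j,\qquad e_j=e_{j-1}-\theta_jp_j,\qquad r_j=r_{j-1}+\theta_j.$$

Finally, put $p_{J+1}=e_J/r_J$ and $\theta_{J+1}=r_J$. Write $\rho_j=\theta_j/r_{j-1}$ and $K_j=N_1+\dots+N_j$, with $K_0=0$.

In the final construction, $e_j$ and $r_j$ will be the error and the distance after $K_j$ subiterations. Note that, for $j\le J$,

$$e_j=(1-\rho_j)e_{j-1},\qquad r_j=(1+\rho_j)r_{j-1},\qquad \frac{p_{j+1}}{p_j}=\frac{1-\rho_j}{1+\rho_j}. \tag{4}$$

In particular, the $p_j$ are positive and decrease from $p_1=1/2$. Hence $2\le N_1\le\dots\le N_J$.

**Lemma 4.** *For $1\le j\le J$,*

$$\frac13<\theta_j\le1,\qquad \frac1{r_j-1}\le e_j\le\frac2{r_j},\qquad \frac{j^2}{36}\le N_j\le(j+1)^2,\qquad (r_j-1)^3\le1+6K_j.$$

**Proof.** The maximality of $N_j$ gives $(2N_j-1)p_j>1$. Hence $\theta_j>(N_j-1)/(2N_j-1)\ge1/3$.

Write $r=r_{j-1}$, so that $j/3\le r\le j+1$. By (4), the product $e_jr_j$ is nonincreasing. Moreover,

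$$e_j(r_j-1)=e_{j-1}\,\frac{r^2-r+\theta_j-\theta_j^2}{r}\ge e_{j-1}(r-1).$$

This proves the bounds on $e_j$, which also hold for $j=0$.

It follows that $1/(r^2-r)\le p_j\le2/r^2$. Therefore

$$r^2/4\le1/(2p_j)<N_j\le1+1/p_j\le r^2.$$

Finally, $r_j-1\le r$, and so

$$(r_j-1)^3-(r_{j-1}-1)^3\le3\theta_jr^2\le6\theta_j/p_j<6N_j.$$

Summing over $j$ completes the proof. □

Define vectors $D_1,\dots,D_{J+1}$ in the unit cube of $\mathbb R^{J+1}$ by

$$D_j=\Big(\frac{p_j}{p_1},\dots,\frac{p_j}{p_{j-1}},\,1,\,-1,\dots,-1\Big).$$

Let $\bar u=(2,\dots,2)$, and define the open set

$$\mathcal C=\Big\{c\in\mathbb R^{J+1}:\ c_l<0\text{ for }l\ge2,\ \ \sum_{l=1}^{J+1}c_l/p_l>0\Big\}.$$

The next lemma makes the $D_j$ successive conjugate LP directions, with a smoothness constant that does not depend on $J$.

**Lemma 5.** *There is a positive definite matrix $B$ with the following properties.*

1. *$D_i^TBD_j=0$ for $i\ne j$, and $D_j^TBD_j=p_j/\theta_j$.*
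2. *$u^TBu\le49/4$ whenever $\|u\|\le1$.*
3. *$\bar u^TBD_j=p_j$, $\ \bar u^TB\bar u=1$, and $B\bar u$ lies in the closure of $\mathcal C$.*
4. *For every $c\in\mathcal C$ and every $j$, the vector $D_j$ is the unique maximizer of $c^Tu$ subject to $\|u\|\le1$ and $D_i^TBu=0$ for $i<j$.*

**Proof.** Define linear functionals by $S_0=0$ and, for $j=1,\dots,J+1$,

$$Z_j(u)=\tfrac12\big[(1+\rho_j)u_j-(1-\rho_j)u_{j+1}\big],\qquad Y_j=Z_j+\rho_jS_{j-1},\qquad S_j=S_{j-1}+Y_j.$$

Since $\rho_{J+1}=1$, no coordinate $u_{J+2}$ occurs. By (4), $Z_j(D_i)$ equals $0$ for $i>j$, equals $1$ for $i=j$, and equals $-\rho_j$ for $i<j$. Induction on $j$ gives $Y_j(D_i)=\delta_{ij}$. Thus the $D_j$ form a basis, and

$$u^TBu=\sum_{j=1}^{J+1}\frac{p_j}{\theta_j}\,Y_j(u)^2$$

defines a positive definite matrix with property 1.

For $1\le j\le J$, the recursion $S_j=(1+\rho_j)S_{j-1}+Z_j$ gives

$$\frac{S_j(u)}{r_j}=\sum_{i\le j}\frac{Z_i(u)}{r_i}=\frac{u_1}{2r_0}+\frac12\sum_{i<j}\Big(\frac1{r_{i-1}}-\frac1{r_i}\Big)u_{i+1}-\frac{1-\rho_j}{2r_j}u_{j+1}.$$

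The absolute values of the coefficients sum to at most $1/r_0=1/2$. On the unit cube one therefore has $|S_j|\le r_j/2$. As $|Z_j|\le1$ there, it follows that $|Y_j|\le1+\theta_j/2$ for all $j\le J+1$. Since $\theta_j>1/3$ and $\sum_{j\le J+1}p_j\theta_j=e_0=1$,

$$u^TBu\le\sum_j p_j\theta_j\Big(\frac1{\theta_j}+\frac12\Big)^2\le\frac{49}4.$$

This is property 2.

Coordinate $l$ of $\sum_j\theta_jD_j$ is

$$\frac1{p_l}\sum_{j\ge l}\theta_jp_j-\sum_{j<l}\theta_j=\frac{e_{l-1}}{p_l}-(r_{l-1}-2)=2.$$

Hence $\bar u=\sum_j\theta_jD_j$, and $\bar u^TBD_j=p_j=p_1(D_j)_1$ for all $j$. Thus $B\bar u=(p_1,0,\dots,0)$, which gives property 3.

The equality constraints in property 4 define the span of $D_j,\dots,D_{J+1}$. By a dimension count, this is the subspace $p_1u_1=\dots=p_ju_j$. On it the cube constraints reduce to $|u_l|\le1$ for $l\ge j$, and

$$c^Tu=p_j\Big(\sum_{l\le j}c_l/p_l\Big)u_j+\sum_{l>j}c_lu_l.$$

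The coefficient of $u_j$ is positive and the later coefficients are negative. The unique maximizer is therefore $D_j$. □

### 3.3. Dividing the steps

For $j\le J$, the curvature along $D_j$ is $1/(N_j-1)$. The next lemma provides $N_j$ sign vectors whose mutual inner products cancel this curvature exactly. All values of $j$ share the same additional coordinates, which keeps $L$ bounded.

**Lemma 6.** *Let $2\le N_1\le\dots\le N_J$ be powers of two, and let $n'\ge4JN_J$. There are a positive diagonal matrix $W$ of order $n'$ and trace one, and vectors $w_{j,i}\in\{-1,1\}^{n'}$ for $1\le j\le J$ and $1\le i\le N_j$, such that $\sum_iw_{j,i}=0$ for each $j$ and*

$$w_{j,i}^TWw_{j',i'}=\begin{cases}-1/(N_j-1)&\text{if } j=j',\ i\ne i',\\ 0&\text{if } j\ne j'.\end{cases}$$

**Proof.** Delete the constant column from the Sylvester–Hadamard matrix of order $N$. Regard the remaining rows as step functions $s^N_1,\dots,s^N_N$ on $[0,1)$, each with $N-1$ pieces of equal length. They sum to zero, and $\int s_i^Ns_{i'}^N=-1/(N-1)$ for $i\ne i'$.

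Let $h_1,\dots,h_J$ be distinct rows of a Sylvester–Hadamard matrix of order $M$, where $J\le M<2J$. On $\{1,\dots,M\}\times[0,1)$ with the uniform probability measure, the functions $h_j(a)s_i^{N_j}(\xi)$ have the required sums and inner products.

The breakpoints for all $N=2,4,\dots,N_J$ divide $[0,1)$ into fewer than $2N_J$ intervals. Hence the functions are constant on each of fewer than $4JN_J$ cells. Subdivide until there are $n'$ cells, and let their measures be the diagonal entries of $W$. □

For mutually conjugate vectors $v_1,\dots,v_m$, write

$$P_k=\{v:\ \|v\|\le1,\ \langle v_l,v\rangle=0\text{ for }l<k\}.$$

Ties are removed by a lexicographic perturbation.

**Lemma 7.** *Assume that, for each $k\le m$, the vector $v_k$ maximizes $\langle\tilde x,\cdot\rangle$ over $P_k$. Assume also that, among these maximizers, $v_k$ is the only one that maximizes $\langle v_k,\cdot\rangle$. Then every neighbourhood of $\tilde x$ contains a nonempty open set of starting points for which $v_1,\dots,v_m$ are the unique solutions of the first $m$ LP problems. This holds for arbitrary nonzero step lengths, as long as the first NLP iteration is not ended.*

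**Proof.** Add $\eta_1v_1,\dots,\eta_mv_m$ to $\tilde x$ in turn, with small $\eta_k>0$. The terms added before $\eta_kv_k$ do not change the objective on $P_k$. As $P_k$ has finitely many vertices, a small enough $\eta_k$ makes $v_k$ the unique maximizer on $P_k$.

Having a given unique maximizer over a polytope is an open condition on the objective. A small enough $\eta_k$ therefore preserves this property on $P_1,\dots,P_{k-1}$. For the same reason, all $m$ properties hold in a neighbourhood of the final point.

Let $x_0$ be in this neighbourhood. If the first $k-1$ directions are $v_1,\dots,v_{k-1}$, then the feasible set of (1) is $P_k$ by Lemma 1. On this set $\langle x_{k-1},v\rangle=\langle x_0,v\rangle$, whatever the step lengths were. The claim follows by induction. □

### 3.4. Lower bound

The main result can now be proved. No attempt has been made to optimize the constants.

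**Theorem 8.** *Let $m\ge1$ and $n\ge4000m$. There are a positive definite matrix $A$ of order $n$ and a nonempty open set of starting points for which the following holds, for every $\Delta_0\ge R/2$ and every positive definite initial Hessian estimate.*

*The first $m$ LP problems of the SCP algorithm belong to its first NLP iteration. They have unique solutions, the line searches give $\alpha_k<2/3$, and*

$$f(x_k)-f^*\ge\frac{LR^2}{320\,k^{1/3}},\qquad k=1,\dots,m. \tag{5}$$

*Moreover, other nonzero step lengths within this NLP iteration give the same directions, and (5) holds with $x_k$ replaced by any point of $x_0+\operatorname{span}\{v_1,\dots,v_k\}$.*

**Proof.** Take $J=\lceil(108m)^{1/3}\rceil\le6m^{1/3}$. By Lemma 4,

$$K_J\ge J^3/108\ge m,\qquad J+1+4JN_J\le18J^3\le n.$$

Apply Lemma 6 with $n'=n-J-1$, and put

$$A=\begin{pmatrix}B&0\\0&W\end{pmatrix},\qquad \bar x=(\bar u,0).$$

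Then $L\le49/4+1$ and $\|\bar x\|=2$, so that $L\|\bar x\|^2\le53$.

List the vectors $(D_j,w_{j,i})$ in lexicographic order of $(j,i)$ as $v_1,\dots,v_{K_J}$. Call the vectors with a given $j$ block $j$. Vectors from different blocks are conjugate by Lemmas 5 and 6. So are distinct vectors from the same block, since

$$D_j^TBD_j+w_{j,i}^TWw_{j,i'}=\frac1{N_j-1}-\frac1{N_j-1}=0.$$

For $v_k$ in block $j$, one has $\langle\bar x,v_k\rangle=p_j$ and $\langle v_k,v_k\rangle=N_j/(N_j-1)$. The exact step from $\bar x$ along $v_k$ is therefore $\theta_j/N_j\le1/2$, and it reduces $E$ by $p_j\theta_j/N_j$. A complete block reduces $E$ by $p_j\theta_j=e_{j-1}-e_j$.

Let $G_k(x)$ be the minimum of $E$ over $x+\operatorname{span}\{v_1,\dots,v_k\}$. If $K_{j-1}<k\le K_j$, then Lemma 4 gives

$$G_k(\bar x)\ge e_j\ge\frac1{r_j-1}\ge\frac1{r_{j-1}}\ge\frac1{1+(1+6K_{j-1})^{1/3}}\ge\frac1{1+(6k)^{1/3}}>\frac1{3k^{1/3}}.$$

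By continuity, $\bar x$ has an open neighbourhood $\mathcal N$ on which, for all $k\le m$,

$$G_k(x)>\frac{L\|x\|^2}{160\,k^{1/3}},\qquad 0<\frac{\langle x,v_k\rangle}{\langle v_k,v_k\rangle}<\frac{\|x\|}3. \tag{6}$$

It remains to make the LP problems select the $v_k$. By property 3 of Lemma 5, there is a $c\in\mathcal C$ such that $\tilde x=(B^{-1}c,0)$ lies in $\mathcal N$. Let $v_k=(D_j,w_{j,i})$, and let $v=(u,w)\in P_k$. Summing the conjugacy constraints of a complete block $j'<j$ gives $D_{j'}^TBu=0$, because the sign vectors of that block sum to zero. Property 4 of Lemma 5 then gives

$$\langle\tilde x,v\rangle=c^Tu\le c^TD_j,$$

with equality only if $u=D_j$. Since $v_k\in P_k$, it is a maximizer. For every maximizer $v$,

$$\langle v_k,v\rangle=D_j^TBD_j+w_{j,i}^TWw,$$

and this is largest only for $w=w_{j,i}$. Hence Lemma 7 applies and gives an open subset of $\mathcal N$.

For $x_0$ in this subset, the second part of (6) and $\Delta_0\ge R/2$ give $0<\alpha_k<2/3$. Every direction $d$ has norm $\Delta_0$, and $m<n$. Thus no termination test ends the first NLP iteration during these steps. The first part of (6) gives (5) and the last assertion. □

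By Theorems 3 and 8, the worst-case number of LP problems needed for an error of $\varepsilon LR^2$, taken over all dimensions, is $\Theta(\varepsilon^{-3})$ as $\varepsilon\to0$.

The cause can be seen in the steps from $\bar x$. After block $j$, the last coordinate of $u$ has grown from $2$ to $r_j$. While the objective decreases as $k^{-1/3}$, the distance to the solution increases as $k^{1/3}$.

## 4. Comparison with other LP-based variants

### 4.1. Worst case without conjugacy constraints

When (1) has no equality constraints, every earlier iterate, suitably scaled, is a feasible direction. This is the source of the improvement in [7,11]. The proof below shows that the improvement survives unnormalized directions and truncated steps.

**Theorem 9.** *Under the assumptions of Section 1.1, SCP(SLP) satisfies*

$$f(x_k)-f^*\le LR^2k^{-11/31},\qquad k\ge1.$$

**Proof.** Only indices with $x_k\neq0$ need to be considered. Put $\beta=11/10$ and $\Phi_k=E_kb_k^\beta$. For $k\ge l$,

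$$\gamma_{k+1}b_l\ge\langle x_k,x_l\rangle=E_l-\langle x_l,x_l-x_k\rangle\ge E_l-\gamma_{l+1}(b_k-b_l). \tag{7}$$

Fix $l$, and put $s_k=(b_k-b_l)/b_l$. If $\gamma_{l+1}\ge\beta E_l/b_l$, then Lemma 2 gives

$$\Phi_{l+1}\le(1-\beta s_{l+1})(1+s_{l+1})^\beta\Phi_l\le\Phi_l.$$

Otherwise (7) gives $\gamma_{k+1}\ge(1-\beta s_k)E_l/b_l$ for all $k\ge l$. As long as $s_k<0.4$, one has $\Phi_k\le1.4^\beta\Phi_l$. Suppose that there is a first index $l'$ with $s_{l'}=0.4+y$, $y\ge0$. Summing the decreases in Lemma 2 gives

$$\frac{E_{l'}}{E_l}\le1-\int_0^{0.4+y}\big(1-\beta\min\{s,0.4\}\big)\,ds=0.688-0.56y.$$

Consequently,

$$\frac{\Phi_{l'}}{\Phi_l}\le0.688\cdot1.4^\beta\exp\Big(\Big(\frac{1.1}{1.4}-\frac{0.56}{0.688}\Big)y\Big)<1,$$

since $1.4^{1.1}<1.45$ and $1.1/1.4<0.56/0.688$.

Start with $l=0$, and repeat the argument from $l+1$ or $l'$, according to the case. This gives $\Phi_k\le1.45\,\Phi_0\le1.45\,LR^{2+\beta}$ for all $k$. By (3),

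$$E_k^{2+\beta}=\Phi_k^2(Lz_k)^\beta\le1.45^2(LR^2)^{2+\beta}k^{-\beta}.$$

Since $\beta/(2+\beta)=11/31$, the result follows. □

### 4.2. Both variants on the same problem

Theorems 8 and 9 separate the exponents, but their constants make the difference visible only for extremely large $k$. On an individual problem the difference can be exponential, even when the Hessian is diagonal.

**Theorem 10.** *Let $N\ge4$ be a power of two. There are a positive diagonal matrix $A$ of order $8N+3$ with $L=4$, and a nonempty open set of starting points with $R<2$, such that the following holds for every $\Delta_0\ge2$. For $k=1,\dots,N$, the LP problems of both variants have unique solutions, and*

$$f(x_k)-f^*<4^{-k}\quad\text{for SCP(SLP)},\qquad f(x_k)-f^*>\frac1{100N}\quad\text{for SCP}.$$

**Proof.** Apply Lemma 6 with $J=2$, $N_1=2$, $N_2=N$ and $n'=8N$. Write $w_0=w_{1,1}$ and $w_i=w_{2,i}$. Let $\zeta\in(0,1)$ solve

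$$\zeta(3+\zeta)=\frac{1-\zeta}{N-1}.$$

Then $1/(4N)\le\zeta\le1/9$. Put

$$a_1=\frac{3+\zeta}{1+\zeta},\qquad a_2=\frac{2\zeta}{1+\zeta},\qquad \xi=\frac{1-\zeta}{3+\zeta},$$

$$A=\operatorname{diag}\big(a_1,a_2,\zeta,(1-\zeta)W\big),\qquad \bar x=(1,1,\tfrac15,\tfrac15w_0).$$

Note that $a_1+a_2=3$, so that $L=\operatorname{tr}A=4$.

Consider first SCP(SLP) started at $\bar x$. At a point $(u,u,y,yw_0)$ with $uy\ne0$, one has $E=3u^2+y^2$. The unique LP solution is the sign vector of the point, and the exact step is $(3|u|+|y|)/4$. The pairs $(u,y)$ are therefore

$$(1,\tfrac15),\quad(\tfrac15,-\tfrac35),\quad(-\tfrac1{10},-\tfrac3{10}),\quad(\tfrac1{20},-\tfrac3{20}),\ \dots,$$

with $x_{k+2}=x_k/4$ for $k\ge1$. The steps $\frac45,\frac3{10},\frac3{20},\dots$ decrease strictly, so by (2) none is truncated. Thus $f(x_k)=\frac{24}{25}4^{-k}$ for $k\geq1$. No gradient entry vanishes, so uniqueness and all the strict inequalities persist, for $k\le N$, in a neighbourhood of $\bar x$.

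For the SCP algorithm, put

$$v_1=(1,1,1,w_0),\qquad v_2=(\xi,1,-1,-w_0),\qquad v_{2+i}=(\zeta,-1,-1,w_i),\quad i=1,\dots,N.$$

These vectors are mutually conjugate, by Lemma 6 and the identities

$$a_1\xi+a_2=1,\qquad a_1\zeta-a_2=\zeta,\qquad a_2-a_1\xi\zeta=\zeta,\qquad a_1\zeta^2+a_2=\zeta(2+\zeta).$$

For $v=(u_1,u_2,u_3,w)$, write $y=\zeta u_3+(1-\zeta)w_0^TWw$. Then $\langle\bar x,v\rangle=a_1u_1+a_2u_2+y/5$. The assumptions of Lemma 7 hold at $\bar x$, as follows.

- On $P_1$, the unique maximizer is $v_1$.
- On $P_2$, the objective is $-4y/5$. Its maximizers have $(u_3,w)=(-1,-w_0)$ and $a_1u_1+a_2u_2=1$. Among them, $\langle v_2,v\rangle=\xi+1+(1-\xi)a_2u_2$ is largest only at $v_2$.
- On $P_{2+i}$, the first two constraints give $u_1=-\zeta u_2$ and $y=\zeta u_2$. The objective is $-4\zeta u_2/5$, and its maximizers have $(u_1,u_2)=(\zeta,-1)$. Among them, $\langle v_{2+i},v\rangle$ is a constant plus $-\zeta u_3+(1-\zeta)w_i^TWw$. This is largest only at $v_{2+i}$.

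The exact steps $\langle\bar x,v_k\rangle/\langle v_k,v_k\rangle$ lie in $(0,4/5]$. For starting points near $\bar x$ one therefore has $0<\alpha_k<1/2$, and the first NLP iteration is not ended.

Finally, the vector

$$q=\big(-\zeta,\ 1,\ -2-\zeta,\ w_0/(N-1)\big)$$

is conjugate to every $v_k$. It satisfies

$$\langle\bar x,q\rangle=-\frac{4\zeta}5,\qquad \langle q,q\rangle=\zeta(3+\zeta)\Big(2+\zeta+\frac1{N-1}\Big)<8\zeta.$$

By the Cauchy–Schwarz inequality, every $x\in x_0+\operatorname{span}\{v_1,\dots,v_{N+2}\}$ has $E(x)\ge\langle x_0,q\rangle^2/\langle q,q\rangle$. At $x_0=\bar x$ this bound exceeds $2\zeta/25\ge1/(50N)$, and hence it exceeds $1/(50N)$ near $\bar x$. Lemma 7 now provides the required open set. □

### 4.3. Conjugation outside the LP problem

The loss comes from imposing conjugacy inside the LP problem. Suppose instead that (1) is solved without equality constraints. Let its solution then be made conjugate to the earlier directions by the Gram–Schmidt process, and let the line search be unrestricted. The required products with $A$ are available from gradient differences.

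This is the orthogonal greedy algorithm, and the following known estimate [3] applies. The point $x_k$ is conjugate to all earlier directions, so $\gamma_{k+1}\ge\langle x_k,x_0\rangle/R=E_k/R$. Conjugation preserves the slope and does not increase the curvature. Hence $E_{k+1}\le E_k-E_k^2/(LR^2)$, and

$$f(x_k)-f^*\le\frac{LR^2}{2(k+1)}.$$

Table 1 summarizes the comparison.

**Table 1.** Worst-case number of LP problems needed for an error of $\varepsilon LR^2$ on strictly convex quadratics, over all dimensions.

| Use of conjugacy | LP problems | Source |
|---|---|---|
| Inside the LP problem (SCP) | $\Theta(\varepsilon^{-3})$ | Theorems 3 and 8 |
| None (SCP(SLP)) | $O(\varepsilon^{-31/11})$ | Theorem 9 |
| After the LP problem, with unrestricted steps | $O(\varepsilon^{-1})$ | [3] |

## 5. Conclusions

On strictly convex quadratic problems without active constraints, and under the assumptions of Section 1.1, the dimension-free worst-case rate of the SCP algorithm has been shown to be of order $k^{-1/3}$. No sharper analysis can improve this exponent. Neither can a different line search, nor minimization over all the directions of an NLP iteration. The exponent improves if the conjugacy constraints are dropped, and it becomes at least one if conjugation is performed after the LP problem has been solved.

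The lower bounds concern iteration counts below the dimension. They are therefore consistent with finite termination and with the good results reported in [13] for small test problems, but they limit what can be guaranteed for large problems. The exact exponent of SCP(SLP), the effect of restarting after a fixed number of subiterations, and the rate with active constraints are not determined here.
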